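\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\title{\textbf{Real Critical Points of the \\ First-Order Moving Average Likelihood}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the exact Gaussian likelihood of $n\geq2$ consecutive observations of a zero-mean $MA(1)$ process. Its maximum likelihood degree is $4(n-1)$, counting parameters up to sign. We prove that at most $4\lceil n/2\rceil$ of the critical points are real, and that the likelihood has at most $\lceil n/2\rceil$ local maxima as a function of the autocovariances. For every $n$, both bounds are attained on an open set of samples, and there are samples with $\lceil n/2\rceil$ global maxima. Moreover, once $n$ is large enough, any given nonempty finite set of lag-one autocorrelations in $(-1/2,1/2)$ is the set of maximum likelihood estimates of some sample. The proofs rest on a sign property of fractional powers of Chebyshev polynomials.
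\end{abstract}

\section{Introduction}

The likelihood of a moving average model can have several local maxima, even in the simplest case. A \emph{moving average process of order one}, or $MA(1)$ process, is given by
\[
Y_s=a_0Z_s+a_1Z_{s-1},\quad s\in\mathbb{Z},
\]
where the $Z_s$ are independent standard Gaussian variables and $(a_0,a_1)\in\RR^2\setminus\{0\}$. Its autocovariances at lags zero and one are $\gamma_0=a_0^2+a_1^2$ and $\gamma_1=a_0a_1$. They determine the covariance matrix $\Sigma$ of a sample $Y=(Y_1,\ldots,Y_n)^\top$, and hence the log-likelihood
\[
\ell=-\tfrac12\log\det\Sigma-\tfrac12Y^\top\Sigma^{-1}Y.
\]

Am\'endola and Pham \cite{AP} measured the difficulty of maximizing $\ell$ by the \emph{ML degree}, the number of complex critical points $\pm(a_0,a_1)$ for generic data. They conjectured that it equals $4(n-1)$. This was proved by Am\'endola and Riffo \cite[Theorem 2.1]{AR}, who point to related computations of Anderson and Takemura \cite{AT}. In the coordinates $(\gamma_0,\gamma_1)$ the count is $2n-3$ \cite[Corollary 2.6]{AR}, as for a generic two-dimensional linear covariance model \cite{CMR,STZ}. It follows that there are at most $n$ locally optimal autocovariance functions, two of which may be non-invertible.

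Only real critical points can be estimates, so we ask how far these bounds can be improved over $\RR$. For very small samples the ML degree is attained.

\begin{example}\label{ex:three}
Let $n=3$ and $Y=(4,0,-1)^\top$. Put $t=2\gamma_1/\gamma_0$. After maximizing over $\gamma_0$, the likelihood is an increasing function of
\[
\frac{(1-t^2/2)^{2/3}}{17-25t^2/4},\qquad -1\leq t\leq1.
\]
This has a local minimum at $t=0$ and global maxima at $t=\pm\sqrt{14}/5$. There are two maximum likelihood estimates, $(\gamma_0,\gamma_1)=(25/4,\pm5\sqrt{14}/8)$. By Lemma~\ref{lem:profile} below, all eight critical points are real.
\end{example}

We show that this never happens for $n\geq4$. The largest number of real critical points is exactly $4\lceil n/2\rceil$, and the largest number of locally optimal autocovariance functions is exactly $\lceil n/2\rceil$. Thus the bounds given by the ML degree can be improved by a factor tending to two, and no further.

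Earlier work on the shape of this likelihood has concentrated on maxima at or near the non-invertible boundary $|a_0|=|a_1|$ (cf.\ \cite{AT,CL,DD}). Multiple maxima in related covariance models were explored by examples and experiments in \cite{GDP,STZ}. We know of no earlier bound for $MA(1)$ below the one given by the ML degree. Based on experiments with $MA(2)$, Am\'endola and Riffo conjecture that all critical points can be real in autocovariance coordinates, but not in the moving average parameters \cite[Section 3.1]{AR}. We prove both statements for $MA(1)$ with $n\geq4$. Higher orders and an unknown mean are not treated here.

In Section 2 we reduce the problem to a function of one variable and determine which such functions come from data. Section 3 contains the main analytic step: if $U_n$ is the Chebyshev polynomial of the second kind, then the expansion of $U_n^{1-1/n}$ at infinity has only negative terms beyond its polynomial part. In Section 4 we derive the upper bounds (Theorem~\ref{thm:upper}) and construct samples that attain them (Theorem~\ref{thm:sharp}). In Section 5 we show that, for large $n$, finitely many invertible models can be prescribed as the global maxima, with valleys between them whose depth grows linearly in $n$.

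Throughout, $n\geq2$ and $Y\neq0$, and we abbreviate
\[
m:=\lceil n/2\rceil,\qquad \beta:=1/n,\qquad \alpha:=1-\beta,\qquad x_j:=\cos\frac{j\pi}{n+1}\quad(1\leq j\leq n).
\]
The interval $\cI:=(-1/x_1,1/x_1)$ contains $[-1,1]$. We write $[X^k]h$ for the coefficient of $X^k$ in a power series $h$. For a polynomial $P$ of degree at most $n-1$ we set $P^\sharp(z):=z^{n-1}P(1/z)$.

\section{The Profile Likelihood}

Let $J$ be the $n\times n$ matrix with entries $1/2$ next to the diagonal and zeros elsewhere. Then $\Sigma=\gamma_0(I+tJ)$, where $t=2\gamma_1/\gamma_0$ is twice the lag-one autocorrelation. The pair $(\gamma_0,\gamma_1)$ comes from a $MA(1)$ process exactly when $\gamma_0>0$ and $|t|\leq1$. The matrix $\Sigma$ is positive definite exactly when $\gamma_0>0$ and $t\in\cI$.

\begin{definition}
A \emph{mode} is a local maximum of $\ell$ on the cone $\{\gamma_0>0,\ |t|\leq1\}$. A \emph{maximum likelihood estimate (MLE)} is a global maximum on this cone. A \emph{real critical point} is a pair $\pm(a_0,a_1)\in\RR^2\setminus\{0\}$ at which $\partial\ell/\partial a_0=\partial\ell/\partial a_1=0$.
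\end{definition}

Boundary points of the cone are allowed as modes. Local maxima in $(a_0,a_1)$ that differ by a global sign or by exchanging $a_0$ and $a_1$ give the same mode.

As in \cite{AT,AR}, we diagonalize $J$. Choose an orthonormal basis $v_1,\ldots,v_n$ with $Jv_j=-x_jv_j$ and put $w_j:=(v_j^\top Y)^2$. For $t\in\cI$ define
\begin{align*}
\Delta(t)&:=\det(I+tJ)=\prod_{j=1}^n(1-tx_j),\\
P(t)&:=\Delta(t)\,Y^\top(I+tJ)^{-1}Y=\sum_{j=1}^nw_j\prod_{i\neq j}(1-tx_i),
\end{align*}
and set
\[
G:=\Delta^{\alpha},\qquad \rho:=G/P.
\]
The function $G$ is even and does not depend on the data. Substituting $\gamma_0=uP(t)/(n\Delta(t))$ with $u>0$ gives
\begin{equation}\label{eq:profile}
\ell=\frac n2\Bigl(\log\rho(t)-\log u-\frac1u+\log n\Bigr).
\end{equation}

\begin{lemma}\label{lem:profile}
The modes and the MLEs correspond to the local and the global maxima of $\rho$ on $[-1,1]$. The positive definite critical points of $\ell$ in the coordinates $(\gamma_0,\gamma_1)$ correspond to the zeros of $\rho'$ in $\cI$. If $\rho'$ has $\kappa$ distinct zeros in $(-1,1)$, then there are $2\kappa+2$ real critical points.
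\end{lemma}
\begin{proof}
The only critical point of $-\log u-1/u$ is its maximum at $u=1$, so the first two claims follow from \eqref{eq:profile}. Where $a_0^2\neq a_1^2$, the map $(a_0,a_1)\mapsto(\gamma_0,\gamma_1)$ is a local diffeomorphism onto the set $\{\gamma_0>0,\ |t|<1\}$. Since $\gamma_0\pm2\gamma_1=(a_0\pm a_1)^2$, each point of that set has four real preimages. This accounts for $2\kappa$ pairs.

Each of the lines $a_0=\pm a_1$ is fixed by a reflection that preserves $\ell$. On such a line the gradient is therefore tangent to the line, and it vanishes exactly when $u=1$. This gives one more pair on each line (cf.\ \cite[Theorem 2.4]{AR}).
\end{proof}

\begin{lemma}\label{lem:data}
A nonzero real polynomial $P$ of degree at most $n-1$ arises from a sample if and only if
\begin{equation}\label{eq:data}
(-1)^{j-1}P^\sharp(x_j)\geq0\quad\text{for } j=1,\ldots,n.
\end{equation}
In that case $P(t)=\|Y\|^2\prod_{k=1}^{n-1}(1-\xi_kt)$ with real numbers $\xi_k$ satisfying $|\xi_k|\leq x_1$.
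\end{lemma}
\begin{proof}
By Lagrange interpolation, $P^\sharp(z)=\sum_jw_j\prod_{i\neq j}(z-x_i)$ for unique real numbers $w_j$. As $x_1>\cdots>x_n$, the sign of $w_j$ is that of $(-1)^{j-1}P^\sharp(x_j)$. Any nonnegative $w_j$ are realized by $Y=\sum_j\sqrt{w_j}\,v_j$.

In an orthonormal basis starting with $Y/\|Y\|$, the polynomial $P/\|Y\|^2$ is the $(1,1)$ cofactor of $I+tJ$. It thus equals $\det(I+tJ')$, where $J'$ is the compression of $J$ to $Y^\perp$. This matrix is symmetric and has norm at most $x_1$.
\end{proof}

\section{Powers of Chebyshev Polynomials}

The Chebyshev polynomials of the second kind satisfy
\begin{equation}\label{eq:cheb}
U_k(\cos\varphi)=\frac{\sin((k+1)\varphi)}{\sin\varphi},\qquad U_k\Bigl(\frac{\zeta+\zeta^{-1}}2\Bigr)=\zeta^{-k}\,\frac{1-\zeta^{2k+2}}{1-\zeta^2}.
\end{equation}
We have $U_n(z)=2^n\prod_j(z-x_j)$, so $\Delta(t)=(t/2)^nU_n(1/t)$. Since $n\alpha=n-1$, there are real numbers $c_k$ with
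\begin{equation}\label{eq:series}
G(t)=2^{1-n}\sum_{k\geq0}c_kt^{2k},\qquad f(z):=U_n(z)^\alpha=\sum_{k\geq0}c_kz^{n-1-2k}.
\end{equation}
These series converge for $|t|<1/x_1$ and $|z|>x_1$, respectively. With $z=(\zeta+\zeta^{-1})/2$ and $\zeta$ near zero,
\begin{equation}\label{eq:zeta}
f(z)=\frac{\zeta^{1-n}}{1-\zeta^2}\,(1-\zeta^2)^\beta\,(1-\zeta^{2n+2})^\alpha.
\end{equation}
We write $(1-X)^\beta=\sum_{i\geq0}b_iX^i$. Then $b_0=1$ and $-\beta/i\leq b_i<0$ for $i\geq1$.

\subsection{The tail of the expansion}

Our aim is to show that $c_k<0$ for all $k\geq m$. The first of these coefficients can be computed directly.

\begin{lemma}\label{lem:middle}
For $m\leq k\leq n-1$ we have $-1/(2n)\leq c_k<0$.
\end{lemma}
\begin{proof}
The number $c_k$ is the coefficient of $z^{-1}$ in $z^{2k-n}f(z)$. Write it as an integral over a large circle and substitute $z=(\zeta+\zeta^{-1})/2$. This reverses the orientation, and $dz=-(1-\zeta^2)\,d\zeta/(2\zeta^2)$. By \eqref{eq:zeta},
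\begin{align*}
c_k&=2^{n-1-2k}\,[X^k]\,(1+X)^{2k-n}(1-X)^\beta(1-X^{n+1})^\alpha\\
&=2^{n-1-2k}\sum_{i=0}^{2k-n}\binom{2k-n}{i}b_{k-i}.
\end{align*}
Every index $k-i$ is at least $n-k\geq1$, so $-\beta\leq b_{k-i}<0$. The binomial coefficients sum to $2^{2k-n}$.
\end{proof}

For the remaining coefficients we use a differential equation. Its inhomogeneous term involves
\[
U_n(z)^{\alpha-2}=(2z)^{-n-1}\prod_{x_j>0}(1-x_j^2z^{-2})^{\alpha-2}=:\sum_{k\geq0}d_kz^{n-1-2k}.
\]
Since $\alpha-2<0$, all $d_k$ are nonnegative.

\begin{lemma}\label{lem:rec}
For every $k\geq1$,
\begin{equation}\label{eq:rec}
(2k-n)(2k-n-1)\,c_{k-1}=4k(k-n+\beta)\,c_k+\alpha\beta\sum_{i\geq k}\bigl(c_i-(n+1)^2d_i\bigr).
\end{equation}
\end{lemma}
\begin{proof}
For $\lambda>0$ and $v>0$, the function $\phi_\lambda(v)=\sinh^\alpha(\lambda v)$ satisfies
\[
\phi_\lambda''=\lambda^2\Bigl(\alpha^2-\frac{\alpha\beta}{\sinh^2(\lambda v)}\Bigr)\phi_\lambda.
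\]
Put $F(v)=f(\cosh v)$, so that $\phi_{n+1}=\phi_1F$. Differentiating twice and dividing by $\phi_1$, we get
\[
F''+2\alpha\coth v\,F'+\Bigl(\alpha^2-\frac{\alpha\beta}{\sinh^2v}\Bigr)F=(n+1)^2\Bigl(\alpha^2-\frac{\alpha\beta}{\sinh^2((n+1)v)}\Bigr)F.
\]
In the variable $z=\cosh v>1$ we have $\sinh^2((n+1)v)=(z^2-1)U_n(z)^2$, and the equation becomes
\begin{equation}\label{eq:ode}
(z^2-1)f''+(1+2\alpha)zf'-\alpha^2n(n+2)f=\alpha\beta\,\frac{f-(n+1)^2U_n^{\alpha-2}}{z^2-1}.
\end{equation}

We compare the coefficients of $z^p$, where $p=n-1-2k$. On the left we find
\[
(p-\alpha n)(p+\alpha n+2\alpha)\,c_k-(p+2)(p+1)\,c_{k-1},
\]
which equals $4k(k-n+\beta)c_k-(2k-n)(2k-n-1)c_{k-1}$. On the right we find $\alpha\beta\sum_{i<k}e_i$, where $e_i=c_i-(n+1)^2d_i$. Both series converge at $z=1$, and $U_n(1)=n+1$. Hence
\[
\sum_{i\geq0}e_i=(n+1)^\alpha-(n+1)^2(n+1)^{\alpha-2}=0.
\]
Replacing $\sum_{i<k}e_i$ by $-\sum_{i\geq k}e_i$ yields \eqref{eq:rec}.
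\end{proof}

\begin{proposition}\label{prop:sign}
We have $c_k<0$ for all $k\geq m$. In particular, $G^{(2m)}<0$ on $\cI$.
\end{proposition}
\begin{proof}
With $X=t^2$ we can write $G=(1-x_1^2X)^\alpha h(X)$. Here $h$ is analytic on a disk of radius larger than $x_1^{-2}$, and $h(x_1^{-2})>0$. Darboux's method \cite[Chapter VI]{FS} gives
\[
2^{1-n}c_k\sim\frac{h(x_1^{-2})}{\Gamma(-\alpha)}\,x_1^{2k}\,k^{-1-\alpha}\qquad(k\to\infty).
\]
Since $\Gamma(-\alpha)<0$, we have $c_k<0$ for all large $k$.

Now we argue by descending induction. Suppose that $k\geq n$ and that $c_i<0$ for all $i\geq k$. Then the right side of \eqref{eq:rec} is negative, while $(2k-n)(2k-n-1)>0$. Thus $c_{k-1}<0$. This proves the claim for $k\geq n-1$, and Lemma~\ref{lem:middle} covers the rest. The last assertion follows by differentiating \eqref{eq:series} term by term.
\end{proof}

\begin{example}
For $n=4$ we have $m=2$ and
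\[
G(t)=\Bigl(1-\frac34t^2+\frac1{16}t^4\Bigr)^{3/4}=1-\frac9{16}t^2-\frac3{512}t^4-\frac{63}{8192}t^6-\cdots.
\]
\end{example}

\subsection{The polynomial part}

Next we show that the Taylor polynomial
\[
P_0(t):=2^{1-n}\sum_{k<m}c_kt^{2k}
\]
comes from a sample. Its degree is at most $2m-2\leq n-1$. We will use that, by \eqref{eq:cheb},
\begin{equation}\label{eq:reflect}
U_{n-1-k}(x_j)=(-1)^{j-1}U_k(x_j)\qquad(0\leq k\leq n-1).
\end{equation}

\begin{proposition}\label{prop:taylor}
The numbers $p_j:=(-1)^{j-1}2^{n-1}P_0^\sharp(x_j)$ are positive. If $n$ is large enough, then $p_j\geq1/10$ for all $j$. Furthermore, $\sum_{k\geq m}|c_k|\leq n$ for every $n$.
\end{proposition}
\begin{proof}
The polynomial $2^{n-1}P_0^\sharp$ is the polynomial part of $f$ at infinity. Comparing \eqref{eq:zeta} with \eqref{eq:cheb} shows that $f-\sum_{i<m}b_iU_{n-1-2i}=O(\zeta)$. Hence, by \eqref{eq:reflect},
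\begin{equation}\label{eq:P0}
2^{n-1}P_0^\sharp=\sum_{i=0}^{M}b_iU_{n-1-2i},\qquad p_j=\sum_{i=0}^{M}b_iU_{2i}(x_j),\qquad M:=m-1.
\end{equation}
For $n=2$ this gives $p_j=1$. For $n\geq3$ we have $M\geq1$, and
\begin{align*}
A:=\sum_{i=0}^Mb_i&=[X^M](1-X)^{-\alpha}>0,\\
\sum_{i=0}^Mib_i&=-\beta\,[X^{M-1}](1-X)^{-\alpha-1}=-\frac{MA}{n-1}.
\end{align*}
For $i\geq1$ we have $b_i<0$ and $U_{2i}(x_j)<2i+1$. As $2M\leq n-1$, it follows that
\[
p_j>\sum_{i=0}^M(2i+1)b_i=A\Bigl(1-\frac{2M}{n-1}\Bigr)\geq0.
\]

For the uniform bound, note that $|U_{2i}(x_j)|$ is at most $2i+1$ and also at most $1/\sin\frac{\pi}{n+1}\leq\frac{n+1}2$. Together with $|b_i|\leq1/(ni)$, this gives
\[
p_j\geq1-\sum_{1\leq i\leq n/4}\frac{2i+1}{ni}-\sum_{n/4<i\leq M}\frac{n+1}{2ni}.
\]
The right side tends to $(1-\log2)/2>1/10$.

Finally, $\sum_{k\geq0}c_k=f(1)>0$. So Proposition~\ref{prop:sign} and \eqref{eq:P0} imply
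\[
\sum_{k\geq m}|c_k|\leq\sum_{k<m}c_k=\sum_{i=0}^Mb_i(n-2i)\leq n.\qedhere
\]
\end{proof}

\section{Real Critical Points}

\subsection{Upper bounds}

We pass from $\rho'$ to $G^{(n)}$ by a chain of first-order differential operators and apply Rolle's theorem at each step. This technique goes back to P\'olya \cite{Po}. The chain exists because $P$ has only real zeros.

\begin{theorem}\label{thm:upper}
For every $n\geq2$ and every sample $Y\neq0$, the function $\rho'$ has at most $2\lceil n/2\rceil-1$ zeros in $\cI$, counted with multiplicity. There are at most $4\lceil n/2\rceil$ real critical points and at most $\lceil n/2\rceil$ modes.
\end{theorem}
\begin{proof}
We may assume that $\|Y\|=1$. By Lemma~\ref{lem:data}, $P=L_1\cdots L_{n-1}$, where each $L_k(t)=1-\xi_kt$ is positive on $\cI$. Define
\[
F_k:=(L_1\cdots L_{k-1}\,\rho)^{(k)},\qquad k=1,\ldots,n.
\]
Then $F_1=\rho'$ and $F_n=G^{(n)}$. Leibniz's rule gives $F_{k+1}=L_kF_k'+(k+1)L_k'F_k$, that is,
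\begin{equation}\label{eq:chain}
L_k^k\,F_{k+1}=\bigl(L_k^{k+1}F_k\bigr)'.
\end{equation}

We apply Proposition~\ref{prop:sign}. If $n$ is even, then $G^{(n)}$ is negative on $\cI$. If $n$ is odd, then $G^{(n)}$ is an odd function with negative derivative. In both cases $F_n$ has exactly $2m-n$ zeros in $\cI$, counted with multiplicity. By \eqref{eq:chain} and Rolle's theorem, $F_k$ has at most one more zero than $F_{k+1}$. Hence $\rho'$ has at most $2m-1$ zeros. By Lemma~\ref{lem:profile}, there are at most $4m$ real critical points.

Counting zeros still leaves room for $m+1$ modes, two of them on the boundary. To exclude this we keep track of signs. Say that a function $F$ has an \emph{alternation of length $r$} if there are points $s_1<\cdots<s_r$ in $\cI$ with $(-1)^{r-i}F(s_i)>0$ for all $i$. Suppose that $F_k$ has an alternation of length $r\geq2$. By \eqref{eq:chain} and the mean value theorem, each interval $(s_i,s_{i+1})$ contains a point where $F_{k+1}$ has the sign of $F_k(s_{i+1})$. So $F_{k+1}$ has an alternation of length $r-1$.

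Assume now that $\rho$ has $m+1$ local maxima on $[-1,1]$. Since $\rho'$ has finitely many zeros, it is first negative and later positive between any two consecutive maxima. Thus $F_1$ has an alternation of length $2m$, and $G^{(n)}$ has one of length $2m-n+1$. For even $n$ this means that $G^{(n)}$ is positive somewhere. For odd $n$ it means that $G^{(n)}(s_1)<0<G^{(n)}(s_2)$ for some $s_1<s_2$. Both conclusions contradict Proposition~\ref{prop:sign}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} also holds for the joint likelihood of several independent paths of length $n$, not all zero. Indeed, up to a constant factor in $\ell$, it suffices to replace each $w_j$ by its average over the paths.
\end{remark}

\subsection{Extremal samples}

The polynomial $P_0$ makes $\rho$ flat to order $2m$ at white noise. We unfold this degenerate maximum into $m$ separate ones. Recall the error formula for Hermite interpolation. If $H$ has degree less than $2r$ and agrees to first order with a smooth function $g$ at distinct points $t_1,\ldots,t_r$, then
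\begin{equation}\label{eq:hermite}
g(t)-H(t)=\frac{g^{(2r)}(\eta)}{(2r)!}\prod_{i=1}^r(t-t_i)^2
\end{equation}
for some $\eta$ in the convex hull of $t,t_1,\ldots,t_r$.

\begin{theorem}\label{thm:sharp}
For every $n\geq2$ there is a sample with exactly $\lceil n/2\rceil$ MLEs, all of them invertible. Every sample in a neighborhood of it has exactly $4\lceil n/2\rceil$ real critical points and exactly $\lceil n/2\rceil$ modes.
\end{theorem}
\begin{proof}
For small $\delta>0$, let $t_i=\delta(2i-m-1)$ for $i=1,\ldots,m$. Let $P_\delta$ be the polynomial of degree less than $2m$ that agrees with $G$ to first order at these points. The points are symmetric about zero and $G$ is even, so $P_\delta$ is even by uniqueness. Its degree is therefore at most $2m-2\leq n-1$.

As $\delta\to0$, the polynomial $P_\delta$ tends to the Taylor polynomial $P_0$. By Proposition~\ref{prop:taylor}, it satisfies \eqref{eq:data} once $\delta$ is small enough. Thus $P_\delta$ comes from a sample $Y$.

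By \eqref{eq:hermite} and Proposition~\ref{prop:sign}, we have $G\leq P_\delta$ on $\cI$, with equality exactly at the $t_i$. So $\rho\leq1$, and $t_1,\ldots,t_m\in(-1,1)$ are precisely the global maxima. Together with a local minimum between each two consecutive ones, they give $2m-1$ distinct zeros of $\rho'$ in $(-1,1)$. By Theorem~\ref{thm:upper}, these zeros are simple. Hence they persist, with their type, under small perturbations of $Y$. The counts now follow from Lemma~\ref{lem:profile} and Theorem~\ref{thm:upper}.
\end{proof}

In particular, the maximal numbers of real critical points and of modes occur with positive probability under every Gaussian $MA(1)$ law. Table~\ref{tab} compares them with the ML degree. For instance, the simulation study in \cite{AP} uses $n=8$. There, at least $12$ of the $28$ critical points of a generic sample are non-real, and a local search has at most four modes to choose from.

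\begin{table}[ht]
\centering
\begin{tabular}{lccccccccc}
\hline
$n$&2&3&4&5&6&7&8&9&10\\
\hline
ML degree&4&8&12&16&20&24&28&32&36\\
most real critical points&4&8&8&12&12&16&16&20&20\\
most modes&1&2&2&3&3&4&4&5&5\\
\hline
\end{tabular}
\caption{Complex and real counts for the $MA(1)$ likelihood}\label{tab}
\end{table}

\begin{remark}
The construction extends to the separable submodel of $MA(1,\ldots,1)$ random fields, observed on an $n_1\times\cdots\times n_d$ grid with all $n_i\geq2$. Here $\Sigma=\gamma_0\bigotimes_i(I+t_iJ)$. For a sample $Y^{(1)}\otimes\cdots\otimes Y^{(d)}$, the likelihood maximized over $\gamma_0$ is an increasing function of the product of the $d$ functions $\rho$ belonging to the factors. So this submodel can have $\prod_i\lceil n_i/2\rceil$ distinct MLEs of the autocovariance function.
\end{remark}

\subsection{Autocovariance coordinates}

The picture changes if we work with $(\gamma_0,\gamma_1)$ and allow indefinite matrices $\Sigma$.

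\begin{proposition}\label{prop:implicit}
For every $n\geq2$ there is a nonempty open set of samples for which the likelihood equations in $(\gamma_0,\gamma_1)$ have $2n-3$ real solutions. For any sample $Y\neq0$, at most $2\lceil n/2\rceil-1$ solutions are positive definite.
\end{proposition}
\begin{proof}
The second claim is contained in Lemma~\ref{lem:profile} and Theorem~\ref{thm:upper}. For the first, write $\Sigma=s(zI+J)$ and $r_j=1/(z-x_j)$. The likelihood equations are
\[
s=\frac1n\sum_jw_jr_j,\qquad s\sum_jr_j=\sum_jw_jr_j^2.
\]
With $D(z)=\prod_j(z-x_j)$, eliminating $s$ leads to the polynomial
\[
N_w(z)=D(z)^2\Bigl(\frac1n\sum_ir_i\sum_jw_jr_j-\sum_jw_jr_j^2\Bigr),
\]
which has degree at most $2n-3$. For $w=(1,0,\ldots,0)$ it equals
\[
\frac1n\prod_{i\geq2}(z-x_i)^2\,\sum_{i\geq2}\frac{x_i-x_1}{z-x_i}.
\]
This has a simple zero at each of $x_2,\ldots,x_n$. Since the numerators $x_i-x_1$ have the same sign, it has another zero in each of the $n-2$ gaps between these points.

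Consequently $N_w$ has $2n-3$ simple real zeros for all nearby $w$. If all $w_j$ are positive, then none of these zeros is an $x_j$, because $N_w(x_j)=-\alpha w_jD'(x_j)^2$. Also $s\neq0$ at each of them, because $\sum_jw_jr_j^2>0$. Thus each zero gives a real solution.
\end{proof}

Together with Theorem~\ref{thm:upper}, this proves the $MA(1)$ analogue, for $n\geq4$, of the conjecture in \cite[Section 3.1]{AR}.

\section{Prescribed Estimates}

The maxima constructed in Theorem~\ref{thm:sharp} are shallow and lie close to white noise. If we fix the number of maxima and let $n$ grow, then we can place them anywhere in the invertible range and make the valleys between them deep. Non-uniqueness for the limiting prediction error of a misspecified model was discussed by Kabaila \cite{Ka}. The following result concerns the exact likelihood of a finite sample.

\begin{theorem}\label{thm:prescribed}
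Let $t_1,\ldots,t_r\in(-1,1)$ be distinct, where $r\geq1$, and put $\Pi(t)=\prod_i(t-t_i)^2$. There is an $\varepsilon>0$ such that, for every sufficiently large $n$, some sample $Y\in\RR^n$ satisfies
\[
\rho(t_1)=\cdots=\rho(t_r)=1\qquad\text{and}\qquad\rho(t)\leq\frac1{1+\varepsilon\Pi(t)}\quad\text{for }|t|\leq1.
\]
In particular, the MLEs of the lag-one autocorrelation are exactly $t_1/2,\ldots,t_r/2$. At any $t\in[-1,1]$, the log-likelihood is at least $\frac n2\log(1+\varepsilon\Pi(t))$ below its maximum.
\end{theorem}
\begin{proof}
Let $n\geq2r+2$. By Proposition~\ref{prop:sign},
\[
P_0(t)-G(t)=2^{1-n}t^{2m-2r-2}g(t),\qquad g(t):=\sum_{l\geq0}|c_{m+l}|\,t^{2r+2+2l}.
\]
For complex $t$ with $|t|\leq R<1$, Lemma~\ref{lem:middle} and Proposition~\ref{prop:taylor} give
\[
|g(t)|\leq\frac1{2n(1-R^2)}+nR^{2(n-m)},
\]
which tends to zero as $n\to\infty$. Let $H$ be the polynomial of degree less than $2r$ that agrees with $g$ to first order at $t_1,\ldots,t_r$. These points are fixed, so the coefficients of $H$ tend to zero. Since $g^{(2r)}\geq0$, formula \eqref{eq:hermite} shows that $g\geq H$ on $[-1,1]$.

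Let $\Delta_k(t)=(t/2)^kU_k(1/t)$, so that $\Delta_n=\Delta$. The ratios $q_k=\Delta_k/\Delta_{k-1}$ satisfy $q_1=1$ and $q_{k+1}=1-t^2/(4q_k)$. For $|t|\leq1$, induction shows that they lie in $[1/2,1]$ and are nonincreasing in $k$. Therefore
\[
\Delta_{n-1-2r}\geq\Delta_{n-1}\geq\Delta_n^{(n-1)/n}=G\quad\text{on }[-1,1].
\]
Now define
\[
P:=P_0-2^{1-n}t^{2m-2r-2}H+\varepsilon\,\Pi\,\Delta_{n-1-2r},\qquad\varepsilon:=\frac1{20\cdot16^r(2r+1)}.
\]
This polynomial has degree at most $n-1$. On $[-1,1]$ it satisfies
\[
P-G=2^{1-n}t^{2m-2r-2}(g-H)+\varepsilon\,\Pi\,\Delta_{n-1-2r}\geq\varepsilon\,\Pi\,G,
\]
and $P=G$ at each $t_i$. These are the required properties of $\rho=G/P$.

It remains to check that $P$ comes from a sample. We have
\[
2^{n-1}P^\sharp(z)=2^{n-1}P_0^\sharp(z)-z^{n+1-2m+2r}H(1/z)+4^r\varepsilon\prod_i(1-t_iz)^2\,U_{n-1-2r}(z).
\]
The middle term is a polynomial in $z$ whose coefficients are those of $H$, so it tends to zero uniformly on $[-1,1]$. By \eqref{eq:reflect}, the last term has absolute value at most $16^r(2r+1)\varepsilon=1/20$ at each $x_j$. Since $p_j\geq1/10$ for large $n$, condition \eqref{eq:data} holds. The final two assertions follow from \eqref{eq:profile}.
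\end{proof}

\end{document}
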